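\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title{Black-Box Network Regret by Rearrangement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of the black-box network regret bound of Ortega and Jafarkhani, for the same algorithm, hypotheses, and constants.
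  Their analysis bounds the cost of cross-evaluation by the disagreement between predictions, dominates this disagreement by a graph total variation, and linearizes a regularized loss.
  We replace these steps with one telescoping sum over the nodes, sorted by prediction.
  As in Chebyshev's sum inequality, it shows that the predictions do at least as well on the average loss as on their own corrected losses.
  The proof needs no lemmas and no measure of disagreement.
  It also shows that smaller edge weights suffice when the local losses are similar.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In decentralized online learning, each node sees a private stream of losses, but should predict well for the whole network.
Suppose that there are $N$ nodes, and that in round $t$, Node $n$ predicts $x_{n,t}$ and faces a convex loss $\ell_{n,t}$.
Write $f_t\coloneqq N^{-1}\sum_m\ell_{m,t}$ for the average loss.
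The \emph{network regret} against a comparator $u$, in one round and over $T$ rounds, is
\begin{align*}
  r_t^{\mathrm{net}}(u)
   & \coloneqq\frac1N\sum_{n=1}^N\bigl(f_t(x_{n,t})-f_t(u)\bigr), \\
  R_T^{\mathrm{net}}(u)
   & \coloneqq\sum_{t=1}^T r_t^{\mathrm{net}}(u).
\end{align*}
Using $\ell_{n,t}$ instead of $f_t$ in the $n$th summand gives the \emph{local regret} $r_t^{\mathrm{loc}}(u)$, which the nodes can control without communicating.

Ortega and Jafarkhani~\cite[Theorem~IV.1]{oj2026} recently reduced network regret to the regret of arbitrary single-node linear learners.
In their algorithm, a node adds to its subgradient a correction $c_{n,t}$, determined by which neighbors predicted above it and which predicted below it.
With comparator-adaptive learners, this yields comparator-adaptive network regret from a single exchange per round.

Our proof reads the correction as a \emph{tilt} of the local loss, from $\ell_{n,t}(y)$ to $\ell_{n,t}(y)+c_{n,t}y$.
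The tilts leave the average loss unchanged, and they give the nodes with the highest predictions, as a group, slopes at least as large as the average.
Matching high predictions with large slopes is costly.
Hence the network regret is at most the local regret on the tilted losses, and the learners control the latter.

This paper makes two contributions:
\begin{enumerate}
  \item \textbf{A direct proof of the reduction.}
        We prove the bound for all admissible weights with one cancellation and one telescoping sum.
        All functions in the proof have a single real variable.
  \item \textbf{Loss-adapted edge weights.}
        The same proof works when each cut only has enough weight to offset the difference between the losses on its two sides.
        This includes weights for which the disagreement bound of~\cite{oj2026} is false.
\end{enumerate}
The counterexamples for gossip algorithms in~\cite{oj2026} are independent of the reduction, and we do not revisit them.

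\paragraph*{Organization}
Section~\ref{sec:literature} discusses earlier work, and Section~\ref{sec:model} lists the hypotheses.
Section~\ref{sec:reduction} contains the algorithm, the proof, and a comparison with the original argument.
Section~\ref{sec:weights} relaxes the condition on the weights, Section~\ref{sec:extensions} treats vector predictions, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:literature}

\subsection{Decentralized online learning}

Early regret bounds over networks include those of Yan et~al.~\cite{yan2013} and Koppel et~al.~\cite{koppel2015}.
Sign corrections appear in offline optimization in the work of Ben-Ameur et~al.~\cite{benameur2013} and Zhang et~al.~\cite{zhang2019}, and in online optimization in the work of Cao and Ba\c{s}ar~\cite{cao2021}.
All three treat the correction as a subgradient of a total variation penalty.
Ortega and Jafarkhani~\cite{oj2026} combine this view with black-box learners, such as the coin-betting algorithms of Orabona and P\'al~\cite{orabona2016}.
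The algorithm, the admissibility condition, and the statement of Theorem~\ref{thm:main} below are from~\cite{oj2026}.
We know of no other earlier proof of that theorem.

\subsection{Rearrangements and level sets}

Chebyshev's sum inequality says that $\sum_n(b_n-\bar b)x_n\ge0$ for nonincreasing sequences $b$ and $x$, where $\bar b$ is the mean of $b$~\cite[pp.~43--44]{hlp}.
By Abel summation, the order of $b$ can be replaced by the condition that all initial sums of $b_n-\bar b$ are nonnegative, a refinement associated with Steffensen~\cite{steffensen1925}.
We use this classical argument with nonlinear functions in place of $y\mapsto b_ny$, in the spirit of Lorentz~\cite{lorentz1953}.

Abel summation is also the discrete form of the level-set, or coarea, decomposition.
That decomposition relates total variation to cuts~\cite{benameur2013,oj2026}, and it is used to minimize separable losses with a total variation penalty~\cite{darbon2005,chambolle2009}.
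In particular, Ben-Ameur et~al.~\cite[Theorem~1]{benameur2013} decide whether a consensus point minimizes the penalized objective by comparing sums of subgradients with cut sizes.
Thus, the summation technique is not new.
Our contribution is to apply it to the difference between the tilted and average losses, where it gives the reduction directly.

\section{Problem setup}\label{sec:model}

We work in the model of~\cite{oj2026}.
The nodes $V=\{1,\ldots,N\}$, with $N\ge1$, communicate over a connected undirected graph $(V,E)$.
The convex losses $\ell_{n,t}:\R\to\R$ may be chosen after the predictions of round $t$ are known.
Node $n$ receives an arbitrary subgradient $g_{n,t}\in\partial\ell_{n,t}(x_{n,t})$.

\begin{assumption}[Bounded subgradients]\label{ass:gradient}
  Every subgradient of every loss, at every point, has magnitude at most a known $G>0$.
\end{assumption}

The losses are then $G$-Lipschitz, since any $g\in\partial\ell_{n,t}(x)$ gives $\ell_{n,t}(x)-\ell_{n,t}(y)\le g(x-y)\le G\abs{x-y}$.

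\begin{definition}[Base learner]\label{def:learner}
  In each round, the learner at Node $n$ chooses $a_{n,t}\in\R$ before seeing feedback $z_{n,t}$.
  Provided that all feedback lies in $[-1,1]$, it guarantees
  \begin{equation*}
    \sum_{t=1}^T z_{n,t}(a_{n,t}-v)\le\Reg_{n,T}(v)
    \qquad\text{for all }v\in\R.
  \end{equation*}
\end{definition}

Each edge $\{n,m\}$ carries a weight $\beta_{nm}=\beta_{mn}\ge0$.
We put $\beta_{nm}=0$ for all other pairs, including $n=m$.

\begin{definition}[Admissible weights]\label{def:admissible}
  The weights are admissible if, for every $U\subseteq V$,
  \begin{equation*}
    \beta(\delta(U))\coloneqq\sum_{n\in U}\sum_{m\notin U}\beta_{nm}
    \ge\frac{2\abs U(N-\abs U)}{N^2}.
  \end{equation*}
\end{definition}

\section{The black-box reduction}\label{sec:reduction}

\subsection{The local algorithm}

In edge-corrected learning~\cite[Algorithm~1]{oj2026}, Node $n$ uses the scale $\lambda_n\coloneqq G(1+N\sum_m\beta_{nm})$.
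In round $t$, it rescales its learner's decision, compares the result with its neighbors' predictions, and returns feedback to the learner:
\begin{equation}
  \begin{aligned}
    x_{n,t} & =a_{n,t}/\lambda_n,                             \\
    c_{n,t} & =GN\sum_{m=1}^N\beta_{nm}\sgn(x_{n,t}-x_{m,t}), \\
    z_{n,t} & =(g_{n,t}+c_{n,t})/\lambda_n.
  \end{aligned}
  \label{eq:algorithm}
\end{equation}
Here $\sgn(0)=0$.
By the triangle inequality, $\abs{g_{n,t}+c_{n,t}}\le\lambda_n$, so the feedback lies in $[-1,1]$.

\subsection{The regret bound}

\begin{theorem}[Ortega and Jafarkhani]\label{thm:main}
  Suppose that Assumption~\ref{ass:gradient} holds, the weights are admissible, and the nodes run~\eqref{eq:algorithm} with learners as in Definition~\ref{def:learner}.
  Then, for all $T$ and $u$, and every choice of losses and subgradients,
  \begin{equation*}
    R_T^{\mathrm{net}}(u)\le\frac1N\sum_{n=1}^N\Reg_{n,T}(\lambda_nu).
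  \end{equation*}
\end{theorem}
\begin{IEEEproof}
  Fix a round, drop the index $t$, and number the nodes so that $x_1\ge\cdots\ge x_N$.
  The excess of the $n$th tilted loss over the average loss is
  \begin{equation*}
    h_n(y)\coloneqq\ell_n(y)+c_ny-f(y)=\sum_{m=1}^N\phi_{nm}(y),
  \end{equation*}
  where
  \begin{equation*}
    \phi_{nm}(y)\coloneqq\frac{\ell_n(y)-\ell_m(y)}N+GN\beta_{nm}\sgn(x_n-x_m)\,y.
  \end{equation*}
  Since $\phi_{nm}=-\phi_{mn}$, pairs within $\{1,\ldots,k\}$ cancel in
  \begin{equation}
    H_k\coloneqq\sum_{n\le k}h_n=\sum_{n\le k<m}\phi_{nm}.
    \label{eq:cancel}
  \end{equation}
  In particular, $H_0=H_N=0$.
  If $1\le k<N$ and $x_k>x_{k+1}$, then $\sgn(x_n-x_m)=1$ in all $k(N-k)$ terms on the right.
  The Lipschitz bound and admissibility therefore give
  \begin{equation}
    \frac{H_k(x_k)-H_k(x_{k+1})}{x_k-x_{k+1}}
    \ge\sum_{n\le k<m}\Bigl(GN\beta_{nm}-\frac{2G}N\Bigr)\ge0.
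    \label{eq:slope}
  \end{equation}
  Thus $H_k(x_k)\ge H_k(x_{k+1})$, which also holds if $x_k=x_{k+1}$.
  Writing $h_n=H_n-H_{n-1}$, we obtain
  \begin{equation}
    \sum_{n=1}^Nh_n(x_n)=\sum_{k=1}^{N-1}\bigl(H_k(x_k)-H_k(x_{k+1})\bigr)\ge0.
    \label{eq:key}
  \end{equation}
  Subtract $\sum_nh_n(u)=H_N(u)=0$, expand $h_n$, and use $g_n\in\partial\ell_n(x_n)$:
  \begin{equation}
    \begin{aligned}
      Nr^{\mathrm{net}}(u)
       & \le\sum_n\bigl(\ell_n(x_n)-\ell_n(u)+c_n(x_n-u)\bigr) \\
       & \le\sum_n(g_n+c_n)(x_n-u)                             \\
       & =\sum_nz_n(a_n-\lambda_nu).
    \end{aligned}
    \label{eq:round}
  \end{equation}
  This inequality does not depend on the numbering of the nodes.
  Summing it over rounds and applying Definition~\ref{def:learner} proves the theorem.
\end{IEEEproof}

To picture~\eqref{eq:key}, hold the tilts fixed and slide the highest prediction down to the second highest.
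Then slide these two together down to the third, and continue in this way.
No move increases the total excess, and the total excess is zero once all the predictions coincide.
So it was nonnegative at the start.

\subsection{Comparison with the original proof}

The proof in~\cite{oj2026} is also elementary, but it passes through two functionals of the prediction vector,
\begin{align*}
  D_N(x)       & =\frac1{N^2}\sum_{n,m}\abs{x_n-x_m}, \\
  \TV_\beta(x) & =\sum_{n<m}\beta_{nm}\abs{x_n-x_m}.
\end{align*}
It establishes three facts about them:
\begin{enumerate}
  \item The network regret is at most $r^{\mathrm{loc}}(u)+GD_N(x)$.
  \item Admissibility implies $D_N\le\TV_\beta$, by an integral representation of each side~\cite[Lemma~IV.1]{oj2026}.
  \item The corrections linearize the penalty $G\TV_\beta$.
        This is expressed through a subgradient of a regularized loss on $\R^N$, and also follows from the identities in~\cite[Lemma~IV.2]{oj2026}.
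\end{enumerate}
One can shorten that proof by writing the integrals as sums and omitting the regularized loss, but the three facts remain.

Our proof uses the same cuts, namely the upper level sets of the predictions, and none of the three facts.
The saving comes from keeping losses and corrections in one antisymmetric array.
The single identity~\eqref{eq:cancel} then produces the cut weight, counts the separated pairs, and removes the comparator.
The inequality $D_N\le\TV_\beta$ becomes a by-product: for the losses $\ell_m(y)=G\abs{y-x_m}$, the left side of~\eqref{eq:key} equals $GN(\TV_\beta(x)-D_N(x))$.

\section{Choosing loss-adapted edge weights}\label{sec:weights}

Admissibility entered only in~\eqref{eq:slope}, where we allowed each difference $\ell_n-\ell_m$ the worst possible slope $-2G$.
Better information about the losses permits smaller weights.

\begin{corollary}[Loss-adapted weights]\label{cor:adapted}
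  In Theorem~\ref{thm:main}, admissibility can be replaced by the following condition: for all $t$ and $U\subseteq V$, the function $\sum_{n\in U}(\ell_{n,t}-f_t)$ is Lipschitz with constant $GN\beta(\delta(U))$.
\end{corollary}
\begin{IEEEproof}
  If $x_k>x_{k+1}$ and $U=\{1,\ldots,k\}$, then~\eqref{eq:cancel} gives
  \begin{equation*}
    H_k(y)=\sum_{n\in U}\bigl(\ell_n(y)-f(y)\bigr)+GN\beta(\delta(U))\,y.
  \end{equation*}
  This function is nondecreasing by hypothesis, so~\eqref{eq:key} and~\eqref{eq:round} follow as before.
\end{IEEEproof}

This is an online counterpart of the cut condition of Ben-Ameur et~al.~\cite[Theorem~1]{benameur2013}, which concerns subgradients at a single minimizer.

For example, suppose that all differences $\ell_{n,t}-\ell_{m,t}$ are $2\rho G$-Lipschitz for a known $\rho\in[0,1]$.
Since
\begin{equation*}
  \sum_{n\in U}(\ell_{n,t}-f_t)=\frac1N\sum_{n\in U}\sum_{m\notin U}(\ell_{n,t}-\ell_{m,t}),
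\end{equation*}
any admissible weights may be multiplied by $\rho$.
On the complete graph, the weights $2\rho/N^2$ then suffice.
They give $\TV_\beta=\rho D_N$, so for $\rho<1$ the regret bound holds although $D_N(x)\le\TV_\beta(x)$ fails at every nonconstant $x$.

\section{Extension to Hilbert spaces}\label{sec:extensions}

Ortega and Jafarkhani~\cite[Section~VIII]{oj2026} carry their theorem to a real Hilbert space $\cH$ by Gaussian projection.
For completeness, we check that their device also applies to~\eqref{eq:key}; we claim no simplification of this step.

As in their extension, the losses are convex and have subgradients everywhere, all of norm at most $G$.
The learners accept feedback in the unit ball, and products of vectors are inner products.
In~\eqref{eq:algorithm}, we set $\sgn(v)=v/\norm v$ for $v\ne0$.

\begin{corollary}[Vector predictions]
  Theorem~\ref{thm:main} holds in $\cH$ with the same weights and scales.
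\end{corollary}
\begin{IEEEproof}
  The Lipschitz bound, the bound $\norm{z_n}\le1$, the identity $\sum_nh_n=0$, and the passage from~\eqref{eq:key} to~\eqref{eq:round} are unchanged.
  It remains to prove $\sum_nh_n(x_n)\ge0$.

  Let $Z$ be a centered Gaussian vector with covariance $(\pi/2)I$ on the span of $x_1,\ldots,x_N$.
  For $v,w$ in this span,
  \begin{equation}
    \E\bigl[\sgn(\inner Zv)\inner Zw\bigr]=\inner{\sgn(v)}w.
    \label{eq:gaussian}
  \end{equation}
  Indeed, both sides vanish if $v=0$.
  Otherwise, the part of $w$ orthogonal to $v$ contributes zero by independence, and the parallel part gives the right side because $\E\abs{\inner Z{\sgn(v)}}=1$.

  Let $\hat c_n$ and $\hat h_n$ be the corrections and excess functions for the scalar predictions $y_n=\inner Z{x_n}$ and losses $\hat\ell_n(y)=G\abs{y-y_n}$.
  By~\eqref{eq:gaussian}, $\E[\hat c_ny_n]=\inner{c_n}{x_n}$ and $\E\abs{y_n-y_m}=\norm{x_n-x_m}$.
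  Hence
  \begin{align*}
    \sum_nh_n(x_n)
     & =\sum_n\inner{c_n}{x_n}-\frac1N\sum_{n,m}\bigl(\ell_m(x_n)-\ell_m(x_m)\bigr) \\
     & \ge\sum_n\inner{c_n}{x_n}-\frac GN\sum_{n,m}\norm{x_n-x_m}                   \\
     & =\E\sum_n\hat h_n(y_n)\ge0.
  \end{align*}
  The last step applies~\eqref{eq:key} for each value of $Z$, which is valid because its proof allows arbitrary real predictions and $G$-Lipschitz losses.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

The black-box network regret bound follows from a rearrangement inequality for tilted losses.
Admissible weights make the total excess of each upper group of nodes nondecreasing, and one summation then bounds the network regret by a local regret.
The argument also shows that, for scalar predictions, the weights need only offset the differences between the local losses.

\end{document}
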